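# Ruling Out Half of the Classes: The Limit of Linear Top-k Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When classes are ambiguous, a classifier is allowed several guesses. We ask how many guesses an efficiently trained linear classifier (without bias terms) needs when two would suffice. Suppose that a sample with $m$ classes is top-2 separable with Frobenius margin $\gamma$, and that the training error must be polynomially small in $m$. For $m=\gamma^{-\mu}$ with any $2/3<\mu<6/7$, we show that the answer is asymptotically $m/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A pairing of the classes attains $(1/2+\delta)m$ guesses for every $\delta>0$, while $(1/2-\delta)m$ guesses are NP-hard under randomized reductions. The range of the lower bound is optimal: for $\mu>6/7$, a top-$k$ SVM with one slack variable per class, followed by rounding, needs only $o(m)$ guesses. Linearity is essential, as one-vs-one voting needs only $o(m)$ guesses for all $\mu>2/3$.

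## 1 Introduction

With many overlapping classes, the correct label may score well without scoring best. Lapin, Hein and Schiele [11] express this by a margin loss $\psi_k$ that forgives $k-1$ competitors. As $\psi_k$ is nonconvex, their top-$k$ multiclass SVM minimizes a convex upper bound, the top-$k$ hinge loss $\phi_k$.

How much is lost in this step? Could a tighter surrogate, or an entirely different algorithm, recover it? We study the most favorable case, in which some classifier of Frobenius norm $1/\gamma$ has $\psi_k=0$ on every training example. The learner must return a linear classifier, but may use $K>k$ guesses.

We find a **sharp threshold at $K=m/2$**. Let $k\ge2$ be fixed and $m=\gamma^{-\mu}$. For $\mu>2/3$, almost half of the classes can be ruled out in polynomial time with polynomially small training error. For $\mu<6/7$, no larger fraction can be ruled out with such an error unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Between the two exponents, therefore, a polynomially larger margin does not change the attainable fraction. For $\mu>6/7$, all but a vanishing fraction can be ruled out. We do not determine the threshold for $\mu\le2/3$, where we only show that it is at least $m/2$, or at $\mu=6/7$.

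The top-$k$ SVM falls short of this limit. With any loss parameter up to about $3m/4$, it may return $W=0$ even at margin of order $1/(m\log m)$.

The lower bound has two ingredients. The first is a system of linear inequalities for which it is hard to tell whether there is a very sparse solution or every approximate solution is dense. The second is a family of antipodal examples. A classifier that fits both examples of such a pair with $(1/2-\delta)m$ guesses must place $2\delta m$ scores between the scores of the two labels.

## 2 Top-k Loss and the Number of Guesses

We are given examples $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in\mathbb Q^d$, $\|x_i\|\le1$ and $y_i\in\{1,\dots,m\}$. The dimension is part of the input. As in [11], a linear classifier is a matrix $W$ with columns $w_j$ and scores $s_j=\langle w_j,x\rangle$.

The *rank* of an example $(x,y)$ is $\#\{j:s_j\ge s_y\}$. The top-$K$ error $\mathrm{err}_K(W)$ is the fraction of examples with rank above $K$. Ties count against the label, since otherwise $W=0$ would be perfect.

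Let $a_y=0$ and $a_j=1+s_j-s_y$ for $j\ne y$, and let $a_{[j]}$ be the $j$-th largest entry. The losses of [11] are
$$\psi_k=\max\{0,a_{[k]}\},\qquad \phi_k=\max\Big\{0,\frac1k\sum_{j\le k}a_{[j]}\Big\},\qquad \tilde\phi_k=\frac1k\sum_{j\le k}\max\{0,a_{[j]}\}.$$
The last one belongs to the family of Usunier et al. [15].

**Definition 1.** A sample is *top-$k$ separable with margin $\gamma$* if some $W^*$ with $\|W^*\|_F\le B:=1/\gamma$ has $\psi_k=0$ on every example. Equivalently, each example has at most $k-1$ *exceptions*, that is, classes $j\neq y$ with $s^*_j>s^*_y-1$.

### 2.1 Main Result

**Theorem 1.** *Fix $k\ge2$, $\mu>0$ and $0<\delta\le1/4$. Consider samples with $m$ classes, $m$ sufficiently large, that are top-$k$ separable with margin $m^{-1/\mu}$.*

1. *If $\mu>2/3$, a polynomial-time algorithm finds $W$ with $\mathrm{err}_{(1/2+\delta)m}(W)=O(m^{2/(3\mu)-1})$.*
2. *If $\mu<6/7$ and $c>0$, no randomized polynomial-time algorithm finds $W$ with $\mathrm{err}_{(1/2-\delta)m}(W)\le m^{-c}$ with probability at least $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
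3. *If $\mu>6/7$, a polynomial-time algorithm finds $W$ with $\mathrm{err}_K(W)=0$ for some $K=O(m^{6/(7\mu)})=o(m)$.*

Parts 1 and 3 follow from Propositions 2 and 4 in § 3. Part 2 is proved in §§ 4–5. We first compare the theorem with the existing method.

**Proposition 1.** *For $m=2^r+1$ with $r\ge2$, there is a sample that is top-2 separable with margin $\Omega(1/(m\log m))$ and has the following property. For all $\lambda>0$ and $K\le\frac34(m-1)$, the average of $\phi_K$ or of $\tilde\phi_K$, plus $\frac\lambda2\|W\|_F^2$, is minimized only at $W=0$.*

*Proof.* Let $\ell=\frac34 2^r$. The classes are the vectors $v\in\{\pm1\}^r$ and one more class $*$. The first family of examples consists of the points $(v/(3r),1)$ with label $v$. The second consists of the points $(\pm e_i,1/\ell)$ with label $*$. We duplicate examples so that the two families have equal size.

The weights $w_v=(3rv/2,0)$ and $w_*=(0,\ell(3r/2+1))$ give $\psi_2=0$ and have norm $O(m\log m)$. Rescaling the examples to the unit ball costs a factor of at most 2.

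Now take arbitrary weights $w_j=(p_j,u_j)$. Let $\bar p$ and $\bar u$ be the averages of $\langle p_v,v\rangle$ and $u_v$ over $v$. The loss $\phi_\ell$ is at least the average of $a_j$ over any $\ell$ classes. In the first family, choose $*$ and $\ell-1$ random classes other than $*,v,-v$. In the second, choose all $v$ whose sign $v_i$ agrees with the example, and a random half of the other $v$. The resulting lower bounds on the two average losses are
$$1+\frac{u_*-\bar u}{\ell}-\frac{\bar p}{3r}\qquad\text{and}\qquad 1-\frac{u_*-\bar u}{\ell}+\frac{\bar p}{3r}.$$
Hence the average of $\phi_\ell$ over the sample is at least 1. We have $\tilde\phi_K\ge\phi_K\ge\phi_\ell$, and all three equal 1 at $W=0$. ∎

### 2.2 Relation to Earlier Work

Much of the theory of top-$k$ surrogates concerns consistency over all measurable predictors [6, 12, 17], which does not address the cost of fitting a linear one. The List Perceptron of Moran et al. [13] uses a margin similar to ours, but also assumes that the correct label has the highest score. Our exceptions may outscore the label by a large amount, and this is the source of the difficulty.

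The closest hardness results concern two or three classes. Beygelzimer et al. [3] show that linear fitting is NP-complete when examples may specify only an excluded class. Diakonikolas, Kane and Manurangsi [5] rule out the approximation ratio $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$ for proper agnostic learning of margin halfspaces, assuming $\mathrm{NP}\ne\mathrm{RP}$. Neither result determines a number of guesses.

Several of our tools have precedents. Umans [14] used dispersers to prove inapproximability, and Arora et al. [1] amplified gaps by self-composition. Barto and Kozik [2] derive global solutions from short, locally consistent lists. Recent polynomial-factor hardness proofs for lattice problems encode a witness by sparse tables of polynomial evaluations (see [8, 10]). We use tables of a similar kind, but need soundness for approximate real solutions.

## 3 Optimization Framework

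In this section the sample is top-$k$ separable by $W^*$, and $2\le k\le B^2$.

### 3.1 Pairing and Voting

Let $H=(kB)^{2/3}\ge k$ and $t=H/k\ge1$. Call class $j$ *heavy* if $\|w_j^*\|>t$, and *light* otherwise. There are at most $B^2/t^2=H$ heavy classes.

**Lemma 1.** *If $m\ge6H$, then for every class $y$ some vector $u_y$ has positive inner product with all examples labeled $y$. Such a vector can be found by linear programming.*

*Proof.* Let $J$ be the set of light classes other than $y$, so $|J|\ge4H$. Let $u_y$ be $w_y^*$ minus the average of $w_j^*$ over $J$. On an example labeled $y$, some class in $J$ is not an exception, so $s_y^*\ge1-t$. Thus $s_y^*-s_j^*\ge1-2t$ even for the exceptions in $J$. It follows that $\langle u_y,x\rangle\ge1-2tk/|J|\ge1/2$. ∎

For each pair of classes, let $u_{yj}=-u_{jy}$ minimize the binary hinge loss for $y$ against $j$. Let $E_{yj}$ be the number of examples of these two classes that do not get strictly the correct sign, divided by $n$.

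For a light pair, the vector $w_y^*-w_j^*$ has hinge loss zero unless the other class of the pair is an exception. In that case its loss is at most $1+2t$. Therefore
$$\sum_{\text{light pairs }\{y,j\}}E_{yj}\le(1+2t)(k-1)\le3H.\tag{1}$$

**Proposition 2.** *For $0<\delta\le1/4$, one can find in polynomial time a $W$ with $\mathrm{err}_{(1/2+\delta)m+1}(W)\le4H/(\delta m)$.*

*Proof.* We may assume $m\ge6H$, since otherwise the bound exceeds 1. Let $F$ consist of the $\lceil2\delta m\rceil$ most frequent classes, and of the next one if this is needed to make $m-|F|$ even. Set $w_y=u_y$ for $y\in F$. Given a perfect matching of the other classes, set $w_y=u_{yj}$ whenever $y$ is matched to $j$.

On any input, at most $(m+|F|)/2\le(1/2+\delta)m+1$ scores are positive. The error is therefore at most the sum of $E_{yj}$ over the matching.

Classes outside $F$ have frequency at most $1/(2\delta m)$, so pairs containing a heavy class contribute at most $H/(\delta m)$. The complete graph on the classes outside $F$ splits into $m-|F|-1\ge m/4$ perfect matchings. By (1), the light pairs contribute at most $12H/m\le3H/(\delta m)$ in one of them. We try them all. ∎

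Using all pairs at once, as in one-vs-one voting [7], gives a nonlinear classifier that does much better.

**Proposition 3.** *One can find in polynomial time a one-vs-one voting classifier with top-$K$ error at most $8H/K$ for every integer $K\ge1$.*

*Proof.* For each pair, use the best of $u_{yj}$ and the two constant votes. Score each class by the number of votes it wins. The pairs containing a fixed heavy class $j$ have total error at most 1, as the constant vote for $j$ shows. By (1), the correct label loses at most $4H$ votes on average.

In a tournament, at most $2l+1$ players lose at most $l$ games. So a label of rank above $K$ loses at least $K/2$ votes, and Markov's inequality applies. ∎

### 3.2 Top-k SVM with One Slack Variable per Class

**Proposition 4.** *One can find in polynomial time a $W$ with $\mathrm{err}_K(W)=0$ for some $K\le26\,k^{4/7}B^{6/7}$.*

*Proof.* Let $M=k^{4/7}B^{6/7}\ge k$, $\ell=\lceil12M\rceil$ and $K=2\ell$. We may assume $m>K$, which implies $m\ge6H$. Solve the linear program
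$$\min_{W,\xi}\ \sum_y\xi_y\qquad\text{subject to}\qquad\xi\ge0,\quad\phi_\ell(W;x_i,y_i)\le\xi_{y_i}\ \text{ for all }i.$$

**The optimum is at most $\ell$.** Redefine heavy and light using the threshold $t=\ell/(12k)\ge1$, and put $\theta=B/\sqrt\ell$. Since $M^{7/2}=k^2B^3$, the number $h$ of heavy classes satisfies
$$h\le k^2B^2/M^2\le M\le\ell/12,\qquad 2\theta h\le2M/\sqrt{12}\le\ell/20.$$
Let $W$ be $2W^*$ with the heavy columns set to zero. On every example, at least $\ell$ classes have $s_j^*\le s_y^*-1$. As $\|s^*\|\le B$, this gives $1-s^*_y\le\theta$.

Suppose the label is light. Then $a_j\le2\theta-1$ for heavy $j$, $a_j\le1+4t$ for light exceptions, and $a_j\le-1$ for all other $j\ne y$. Any $\ell$ entries thus sum to at most $-\ell+k(2+4t)+2\theta h<0$, so $\phi_\ell=0$.

If the label is heavy, then $\phi_\ell\le1+2\theta$ by Cauchy–Schwarz. The total slack is at most $h(1+2\theta)\le\ell$.

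**Rounding.** Take an optimal solution and let $F=\{y:\xi_y\ge1\}$, so $|F|\le\ell$. Examples with label outside $F$ have $\phi_\ell<1$, and hence rank at most $\ell$. For $y\in F$, replace $w_y$ by a multiple of $u_y$ so large that $y$ beats all classes outside $F$ on its own examples. Every rank is now at most $\ell+|F|\le K$. ∎

## 4 Linear Inequalities Without Sparse Solutions

We reduce from the following problem. Given nonempty sets $Z_1,\dots,Z_N\subseteq\mathbb F_2^N$ of size at most 7, decide whether $0\in Z_1+\dots+Z_N$. If so, we call the instance *solvable*.

The problem is NP-hard. Given a 3SAT formula, use one coordinate for each occurrence of a variable. The set of a variable contains the two constant assignments to its occurrences. The set of a clause contains the satisfying assignments to its occurrences. All other entries are zero. By padding, $N$ is a large power of two.

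Fix an integer $t\ge40$ and put
$$g=N^{t^2},\qquad q=N^{t+5},\qquad T=N^{2t+16},\qquad\epsilon=N^{-3}.$$
For large $t$, the overhead $T$ is a small power of the gap $g$. All asymptotic notation refers to $N\to\infty$.

### 4.1 Local Distributions with Small Support

**Lemma 2** ([9], Theorem 3.3). *Identify $\mathbb F_q^N$ with the polynomials of degree less than $N$, and let $E$ be irreducible of degree $N$. For an integer $b\ge2$ and $\alpha\in\mathbb F_q$, let*
$$H_\alpha f=\big((f^{b^i}\bmod E)(\alpha)\big)_{0\le i<t}\in\Sigma:=\mathbb F_q^t.$$
*Then every $S\subseteq\mathbb F_q^N$ with $|S|\le b^t$ satisfies $\sum_\alpha|H_\alpha S|\ge\big(q-(N-1)(b-1)t\big)|S|$.*

We take $b=N^t$. This is a power of two, so each $H_\alpha$ is additive (cf. [4]). For uniform $\alpha$ we obtain
$$\mathbb E_\alpha|H_\alpha S|\ge(1-\epsilon)|S|\qquad\text{whenever }|S|\le g.\tag{2}$$

It follows that every distribution $P$ with at most $g$ atoms has *decoders* $D_\alpha:\Sigma\to\operatorname{supp}P$ with $\Pr_{\alpha,f\sim P}[D_\alpha H_\alpha f\ne f]\le\epsilon$. To see this, order the atoms by decreasing mass and let $D_\alpha$ return the first atom with the given hash. Exactly $|H_\alpha S|$ elements of each initial segment $S$ are decoded correctly, and $P$ is a mixture of uniform distributions on such segments.

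Consider a complete binary tree with $N$ leaves. A *family of tables* consists of

- a distribution $P_v$ on $Z_v$ for each leaf $v$;
- a distribution $Q_v^{\alpha\beta}$ on tuples $(u_0,u_0',u_1,u_1')\in\Sigma^4$ for each internal node $v$ and all $\alpha,\beta\in\mathbb F_q$.

For a leaf, let $R_v^{\alpha\beta}=(H_\alpha,H_\beta)P_v$ be the image distribution. For an internal node, let $R_v^{\alpha\beta}$ be the law of $(u_0+u_1,u_0'+u_1')$ under $Q_v^{\alpha\beta}$. We impose the following conditions, where $v_0,v_1$ are the children of $v$.

- **(C1)** Under $Q_v^{\alpha\beta}$, the pair $(u_i,u_i')$ has law $R_{v_i}^{\alpha\beta}$, for $i=0,1$.
- **(C2)** Under $Q_v^{\alpha\beta}$, the pairs $(u_0,u_1)$ and $(u_0',u_1')$ have the laws that $(u_0,u_1)$ has under $Q_v^{\alpha\alpha}$ and $Q_v^{\beta\beta}$, respectively.
- **(C3)** At the root, $R_v^{\alpha\beta}$ is the point mass at $(0,0)$.

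There are at most $2Nq^2$ tables and $5Nq^2$ conditions. Each condition equates the images of two tables under fixed maps; in (C3), one of the maps is constant. A solvable instance satisfies all conditions with point masses, obtained by hashing the partial sums of a solution.

**Lemma 3.** *If the instance is unsolvable, no family of tables with at most $g$ atoms each satisfies every condition up to total variation distance $\epsilon$.*

*Proof.* Suppose such a family exists. For each node $v$ at height $l$, we construct a distribution $P_v$ with at most $g$ atoms, supported on the sum of the sets below $v$, such that
$$\mathbb E_{\alpha,\beta}\,\mathrm{TV}\big(R_v^{\alpha\beta},(H_\alpha,H_\beta)P_v\big)\le\epsilon_l:=5(4^l-1)\epsilon.$$
This holds at the leaves. Suppose it holds for $v_0$ and $v_1$, and let $D^0_\alpha,D^1_\alpha$ be their decoders.

Draw $\alpha,\beta$ uniformly and a tuple from $Q_v^{\alpha\beta}$. Put $f_i=D^i_\alpha u_i$ and $f_i'=D^i_\beta u_i'$. By (C1), the induction hypothesis and the decoding bound,
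$$f_i=f_i'\quad\text{and}\quad(u_i,u_i')=(H_\alpha f_i,H_\beta f_i)\qquad\text{for }i=0,1,$$
except with probability at most $p=2\epsilon_l+6\epsilon$.

Let $P^\alpha$ be the law of $D^0_\alpha u_0+D^1_\alpha u_1$ under $Q_v^{\alpha\alpha}$. It has at most $g$ atoms. By (C2), for fixed $\alpha,\beta$ the laws of $f_0+f_1$ and $f_0'+f_1'$ are within $\epsilon$ of $P^\alpha$ and $P^\beta$. Using additivity, we get
$$\mathbb E\,\mathrm{TV}\big(R_v^{\alpha\beta},(H_\alpha,H_\beta)P^\alpha\big)\le p+\epsilon,\qquad\mathbb E\,\mathrm{TV}(P^\alpha,P^\beta)\le p+2\epsilon.$$
Choose $\beta_0$ with $\mathbb E_\alpha\mathrm{TV}(P^\alpha,P^{\beta_0})\le p+2\epsilon$, and set $P_v=P^{\beta_0}$. The error is at most $2p+3\epsilon=\epsilon_{l+1}$.

At the root, (C3) gives $\Pr_{\alpha,f\sim P_v}[H_\alpha f=0]\ge1-5N^2\epsilon$. But every atom $f$ is nonzero, so (2) with $S=\{0,f\}$ bounds this probability by $2\epsilon$. This is a contradiction. ∎

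### 4.2 From Distributions to Inequalities

A *constraint* is a vector $c$, standing for the inequality $\langle c,z\rangle\ge0$. We say that it is *violated* if $\langle c,z\rangle<-1$.

**Lemma 4.** *In randomized polynomial time one can construct a **cell**: a set of coordinates, including a root and $g$ outputs, and a set $\mathcal C$ of constraints of norm at most 3. Outputs occur only in constraints $z_{\rm out}\pm z_i\ge0$, where $i$ is not an output.*

1. *If the instance is solvable, some $z$ with entries in $\{-1,0,1\}$, $z_{\rm root}=1$, nonnegative outputs and at most $T$ nonzero entries satisfies all constraints.*
2. *If it is unsolvable, the following holds with probability $1-o(1)$. Whenever $z_{\rm root}\ge gT$ and no constraint is violated, all but $g/N$ outputs are at least 1.*

*Proof.* **Construction.** Create a root coordinate, and a coordinate constrained to be nonnegative for each entry of each table. Write one equation per table, saying that its entries sum to the root. Write one equation per condition and image value, saying that the two image masses agree. Each equation sets a signed sum of coordinates to zero, and each coordinate occurs in at most $12Nq^2$ terms in total.

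Place the terms of each equation at the leaves of a binary tree of depth at most $N$. Give each internal node a new coordinate. Add constraints, in both directions, saying that each node equals the sum of its children and that the top node equals zero.

Let $I$ be the set of coordinates so far. Join each $i\in I$ to $N^2$ independent uniform outputs by the constraints $z_{\rm out}\pm z_i\ge0$.

**Part 1.** Use the point masses. At most $14Nq^2$ terms are nonzero, with at most one of each sign in an equation. So at most $17N^2q^2$ coordinates in $I$ are nonzero. Set the outputs joined to them to 1, and the others to 0. The total number of nonzero entries is at most $T$.

**Part 2.** Except with probability $|I|^g2^g(1-1/N)^{gN^2}=o(1)$, every $g$ coordinates of $I$ are together joined to all but $g/N$ outputs. Call $i\in I$ *large* if $|z_i|>2$. It suffices to show that at least $g$ coordinates are large. Suppose not.

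Let $\tilde z$ keep the root and the large table entries, and set the other table entries to zero. It is nonnegative, since table entries are at least $-1$. In the equation trees, mark all large nodes and their ancestors. At most $12Nq^2(N+1)g$ nodes are marked.

An equation without marked nodes holds exactly for $\tilde z$. In any other equation, expand the top node through the marked internal nodes. Each expansion has error at most 1 and leaves at most two unmarked children, each of absolute value at most 2. So the residual of $\tilde z$ in this equation is at most six times its number of marked nodes. The absolute residuals therefore sum to at most $\Delta=144N^2q^2g$.

In particular, every table of $\tilde z$ has mass at least $gT-\Delta$. After normalization, every condition holds up to total variation distance $\Delta/(gT-\Delta)\le\epsilon$. This contradicts Lemma 3. ∎

### 4.3 Cascades

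A *cascade of depth $D$* has a coordinate for each node of the complete $g$-ary tree of depth $D$. Every internal node carries a copy of the cell, with that node as root and its children as outputs. A *random constraint* is drawn by choosing uniformly a level, a cell on that level, and a constraint of that cell.

**Lemma 5.**

1. *If the instance is solvable, the cascade has a solution with entries in $\{-1,0,1\}$, root 1, nonnegative leaves and at most $2T^D$ nonzero entries.*
2. *Suppose the conclusion of Lemma 4(2) holds. If $z_{\rm root}\ge(gT)^D$ and a random constraint is violated with probability $p$, then the fraction of leaves below 1 is at most $D/N+D|\mathcal C|p$.*

*Proof.* For part 1, use the solution of Lemma 4 in each cell whose root is 1, and zeros in the other cells.

For part 2, follow the path to a uniform leaf. With probability at least $1-D|\mathcal C|p$, no cell on the path has a violated constraint. If such a cell has root at least $(gT)^{l+1}$ with $l\ge0$, apply Lemma 4 to $z/(gT)^l$. All but a $1/N$ fraction of its outputs are then at least $(gT)^l$. A union bound over the $D$ steps finishes the proof. ∎

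## 5 Hardness of Ruling Out More Than Half

The following theorem implies Theorem 1(2), because top-2 separability implies top-$k$ separability and the error of a returned $W$ can be evaluated.

**Theorem 2.** *Fix $0<\mu<6/7$, $0<\delta\le1/4$ and $c>0$. A randomized polynomial-time reduction maps the instances of § 4 to samples with $m\ge N$ classes, such that with probability $1-o(1)$:*

1. *if the instance is solvable, the sample is top-2 separable with margin $m^{-1/\mu}$;*
2. *otherwise, $\mathrm{err}_{(1/2-\delta)m}(W)>m^{-c}$ for every $W$, regardless of its norm.*

The exponent arises as follows, ignoring overheads. We use $h^2$ groups of $h$ classes. In the solvable case, every class has weights of size $h^2$, and the classes of a few groups have weights of size $h^3$. Thus $m\approx h^3$ and $B^2\approx h^3h^4+h\,h^6\approx m^{7/3}$.

### 5.1 Construction

Let $L$ be a constant, and set
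$$h=g^L,\quad\tau=T^{3L},\quad m=h^3/\tau^5,\quad A_1=N^5(gT)^{2L},\quad A_2=(gT)^L,\quad\eta=\frac1{2LN|\mathcal C|}.$$
We have $\tau=h^{3(2t+16)/t^2}$. First choose $t$ so large that $h^{7/2}\tau\le m^{1/\mu}$, which is possible because $\mu<6/7$. Then choose $L$ so large that $m^{-c}\le\eta/2$ for large $N$, which is possible because $|\mathcal C|$ does not depend on $L$.

**Classes.** Write $m=N^r$ and $h^2=N^{r_0}$, where $r_0<r$ are constants. The classes are the vectors $y\in\mathbb Z_N^r$. The *group* of $y$ is $(y_1-y_r,\dots,y_{r_0}-y_r)$. Each of the $h^2$ groups has $h'=h/\tau^5$ classes, numbered by $\iota(y)\in\{0,\dots,h'-1\}$.

A *uniform pair* consists of two independent uniform classes. A *twin pair* consists of two independent uniform members of a uniform group. Both kinds of pair differ in all $r$ digits with probability at least $1-r/N$.

**Outer coordinates.** For each $a\in\{1,\dots,r\}\times\mathbb Z_N$, take a separate cascade of depth $2L$ with root $o_a$. Index its leaves as $(a,\Gamma)$, where $\Gamma$ ranges over the groups. Class $y$ *owns* the $r$ cascades in $\mathcal A(y)=\{(i,y_i):1\le i\le r\}$.

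**Inner coordinates.** Each class $y$ has an inner cascade of depth $L$ with root $o_y$. Its coordinates are private, except for the leaves, which lie in a common pool $\mathbb Z_N\times\mathbb Z_h$. For each group $\Gamma$, draw an independent uniform bijection $\pi_\Gamma$ from the $h$ leaves to $\mathbb Z_h$. For $y\in\Gamma$, the leaf $u$ is the pool coordinate $(y_1,\pi_\Gamma(u)+\iota(y))$.

**Tests.** A *test* for a pair $(y,y')$ consists of the two examples $(x,y)$ and $(-x,y')$. Here $x=x_0+x_1$, and
$$x_0=\frac1{A_1}\Big(3\sum_{a\in\mathcal A(y)}e_{o_a}-3\sum_{a\in\mathcal A(y')}e_{o_a}+\sum_a\xi_ae_{o_a}\Big).$$
All noise variables $\xi$ and $\zeta$ are independent and uniform on $\{-1,-1+\frac1N,\dots,1\}$. There are five types of test.

| Type | Pair | Vector $x_1$ |
|---|---|---|
| probe | uniform | $\sum_{p\notin\{y_1,y_1'\}}\zeta_pe_{(p,s)}$, with $s$ uniform in $\mathbb Z_h$ |
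| outer | uniform | a random constraint of a uniform cascade in $\mathcal A(y)$ |
| inner | uniform | a random constraint of the inner cascade of $y$ |
| anchor | uniform | $\pm e_{o_{y''}}/A_2$, with a uniform sign and $y''$ uniform in the group of $y$ |
| trigger | twin, in group $\Gamma$ | $(e_{o_y}-e_{o_{y'}})/A_2+\sum_a\zeta_ae_{(a,\Gamma)}$ |

A test is *void* if $y$ and $y'$ share a digit, or if it is an anchor test with $y''\in\{y,y'\}$. This has probability $o(1)$. The distribution $\mathcal D$ draws a test of uniform type, conditioned on not being void, and returns one of its two examples at random.

The sample consists of $n$ independent draws from $\mathcal D$. The rank of an example is determined by the signs of $m-1$ linear forms in $W$, so the error sets have VC dimension $O(dm\log m)$. By uniform convergence [16], a polynomial $n$ ensures with probability $1-o(1)$ that every $W$ has training error within $\eta/2$ of its error under $\mathcal D$.

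All examples have norm at most $N$, and we divide them by $N$ at the end. This changes no ranks, so we ignore it except when computing the margin.

### 5.2 Solvable Instances

Let $z^{\rm out}$ and $z^{\rm in}$ be the solutions of Lemma 5 for depths $2L$ and $L$. Each has at most $\tau$ nonzero entries. Call a group *active* if its leaf in $z^{\rm out}$ is 1.

Let $w_y$ equal $A_1z^{\rm out}$ on each cascade owned by $y$. If the group of $y$ is active, let $w_y$ equal $2rA_1A_2z^{\rm in}$ on the inner cascade of $y$. All other weights are zero.

Consider the at most $\tau^2$ values $\pi_\Gamma(u)$ with $\Gamma$ active and $z^{\rm in}_u=1$. Their pairwise cyclic distances are at least $h'$, except with probability $O(\tau^4h'/h)=o(1)$. In that case, for each $s$, at most one class has a nonzero weight on the pool coordinates $(\cdot,s)$.

On $x_0$, the score of a class is a sum of one term per digit. A digit shared with $y$ contributes at least 2, and a digit shared with $y'$ at most $-2$. Any other digit contributes a value in $[-1,1]$. So $y$ is above all other classes by at least 1, and $y'$ is below all others by at least 1.

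It remains to check that on $x_1$, at most one class is strictly above $y$ and at most one is strictly below $y'$.

- **Probe and anchor.** At most one class has a nonzero score, and it is neither $y$ nor $y'$.
- **Outer.** The owners of the cascade share one nonnegative score. All other classes, including $y'$, score 0.
- **Inner.** Class $y$ has a nonnegative score. Another class can have a nonzero score only through a leaf coordinate. There is at most one such class, its score is positive, and its first digit is $y_1\ne y_1'$.
- **Trigger.** If $\Gamma$ is inactive, all scores are 0. Otherwise the noise contributes at most $rA_1$ in absolute value to each class, while the roots contribute $2rA_1$ to $y$ and $-2rA_1$ to $y'$.

Thus $\psi_2=0$ on the support of $\mathcal D$. Since $A_1\le h^2\tau$ and $A_2\le h\tau$,
$$N^2\|W\|_F^2\le N^2\big(mr\tau A_1^2+\tau^2h'(2rA_1A_2)^2\big)\le h^7\tau^2\le m^{2/\mu}.$$
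This proves part 1 of Theorem 2.

### 5.3 Unsolvable Instances

Assume the conclusion of Lemma 4(2), and suppose that some $W$ has top-$(1/2-\delta)m$ error at most $\eta$ under $\mathcal D$. It suffices to derive a contradiction. Below, "almost all" means all but an $o(1)$ fraction, uniformly in $W$ and in the instance. We write $w(i)$ for coordinate $i$ of $w$.

A test *passes* if both of its examples have rank at most $(1/2-\delta)m$. For each type, the probability of drawing a non-void test that fails is at most $10\eta$. Call a pair *good* for a type if it differs in all digits and this probability, conditioned on the pair, is at most $\sqrt N\eta$. By Markov's inequality, almost all pairs are good.

Define
$$p_j=\big(w_j(o_a)/A_1\big)_a,\qquad\rho(j,j')=\|p_j-p_{j'}\|_\infty .$$
We use three observations.

**Passing tests give inequalities.** In a passing test, at most $(1/2-\delta)m$ classes score at least as high as $y$ on $x$, and at most that many score at least as low as $y'$. So at least $2\delta m$ classes score strictly below $y$ and strictly above $y'$. In particular, the gap $\langle w_y-w_{y'},x\rangle$ is positive. Since $x_0$ contributes at most $(6r+rN)\rho(y,y')$ to the gap,
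$$\langle w_y-w_{y'},x_1\rangle>-N^2\rho(y,y').\tag{3}$$

**Passing tests concentrate the scores.** Fix a good pair for the probe or trigger type. Let $\bar x$ be $x$ with the noise set to zero, and let $X=\langle w_y-w_{y'},\bar x\rangle$. The vectors $x$ and $2\bar x-x$ have the same distribution, so both pass with probability $1-o(1)$. Their gaps are then positive and sum to $2X$. Hence $X>0$, and for an independent uniform pair $(j,j')$,
$$\Pr_{x,j,j'}\big[\,|\langle w_j-w_{j'},x\rangle|<2X\,\big]\ge4\delta^2-o(1).\tag{4}$$

**Noise spreads the scores.** Suppose a noise variable has a coefficient of absolute value at least $U>0$ in $\langle w_j-w_{j'},x\rangle$. Conditioning on everything else and counting grid points gives
$$\Pr\big[\,|\langle w_j-w_{j'},x\rangle|<2X\,\big]\le2X/U+1/N.\tag{5}$$

**Step 1: the outer leaves are large.** We claim that for almost all uniform pairs $(y,y')$ and almost all groups $\Gamma$,
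$$\max_a|(w_y-w_{y'})(a,\Gamma)|\ge N^4\rho(y,y')>0.\tag{6}$$

Let the pair be good for the probe type, and good in both orders for the outer type. Write $\rho=\rho(y,y')$. In the gap of a probe, one variable $\xi_a$ has coefficient $\pm\rho$, and the remaining noise is independent and symmetric. So the noise contributes at most $-\rho/2$ with probability at least $1/8$. As the gap is positive with probability $1-o(1)$,
$$\rho/2<X=3\sum_{a\in\mathcal A(y)}(p_y-p_{y'})_a+3\sum_{a\in\mathcal A(y')}(p_{y'}-p_y)_a\le6r\rho.\tag{7}$$
Thus $\rho>0$. After possibly exchanging $y$ and $y'$, some $a\in\mathcal A(y)$ has $(p_y-p_{y'})_a\ge\rho/(12r)$.

Let $z$ be the restriction of $(w_y-w_{y'})/(N^4\rho)$ to cascade $a$. Its root is at least $(gT)^{2L}$. By (3), a random constraint is violated with probability at most $r\sqrt N\eta$. Lemma 5 shows that all but a fraction $2L/N+r/\sqrt N$ of its leaves are at least 1. This proves (6).

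**Step 2: triggers have a large gap.** Let $\sigma$ be the least number such that $\Pr[\rho(j,j')\le\sigma]\ge\delta^2$ for a uniform pair. Then $\Pr[\rho(j,j')<\sigma]<\delta^2$, and $\sigma>0$ by Step 1.

Almost every twin pair is good for the trigger type and lies in a group $\Gamma$ for which almost all pairs $(j,j')$ satisfy (6). For such a twin pair, (4) and (5) give
$$4\delta^2-o(1)\le\delta^2+\frac{2X}{N^4\sigma}+o(1).$$
So $X\ge\delta^2N^4\sigma$. Writing out $X$, we find that almost all twin pairs satisfy
$$6r\rho(y,y')+\frac{(w_y-w_{y'})(o_y)+(w_{y'}-w_y)(o_{y'})}{A_2}\ge\delta^2N^4\sigma.\tag{8}$$

**Step 3: the inner roots are large.** For a class $v$, define
$$Y_v=\big\{y:\ \rho(y,v)\le N\sigma\ \text{ and }\ (w_y-w_v)(o_y)<A_2N^3\sigma\big\}.$$
We claim that $\Pr[y\in Y_v]=o(1)$ for a uniform pair $(y,v)$.

Draw a twin pair $(y,y')$ and an independent uniform class $v$. For almost all such triples, the anchor test for the pair $(y',v)$ with third class $y$ is not void and passes with probability above $1/2$. It then passes for each sign with some value of the noise, and (3) gives
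$$|(w_{y'}-w_v)(o_y)|\le A_2N^2\rho(y',v).$$
The same holds with $y$ and $y'$ exchanged.

If in addition $y,y'\in Y_v$, the left side of (8) is at most $12rN\sigma+4N^3\sigma$, so (8) fails. Hence $\Pr[y,y'\in Y_v]=o(1)$. Given $v$ and the group, the twins are independent and identically distributed. Jensen's inequality yields $\Pr[y\in Y_v]^2\le\Pr[y,y'\in Y_v]$, which proves the claim.

**Step 4: the inner leaves are large.** Let $(j,j')$ be good for the inner type, with $j\notin Y_{j'}$ and $\rho(j,j')\le N\sigma$. Restrict $(w_j-w_{j'})/(N^3\sigma)$ to the inner cascade of $j$. Its root is at least $A_2=(gT)^L$. By (3), a random constraint is violated with probability at most $\sqrt N\eta$. Lemma 5 shows that almost all of its leaves are at least 1.

These leaves are exactly the pool coordinates $(j_1,s)$, $s\in\mathbb Z_h$. Together with Step 3, this shows that almost all triples $(j,j',s)$ satisfy
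$$\rho(j,j')>N\sigma\qquad\text{or}\qquad(w_j-w_{j'})(j_1,s)\ge N^3\sigma.\tag{9}$$

**Step 5: a probe fails.** By the definition of $\sigma$, some pair $(y,y')$ with $\rho(y,y')\le\sigma$ is good for the probe type. By (7), it has $X\le6r\sigma$.

Almost all triples $(j,j',s)$ satisfy both (9) and $j_1\notin\{y_1,y_1'\}$. For these, either some $\xi_a$ or $\zeta_{j_1}$ has a coefficient of absolute value at least $N\sigma$ in $\langle w_j-w_{j'},x\rangle$. By (5), the probability in (4) is at most $(12r+1)/N+o(1)=o(1)$. This contradicts (4) and completes the proof of Theorem 2. ∎

## 6 Conclusion

We determined the fraction of classes that polynomial-time linear learners without bias terms must guess on top-$k$ separable data, for fixed $k\ge2$ and polynomially small training error. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it is one half when $m=\gamma^{-\mu}$ with $2/3<\mu<6/7$. It vanishes when $\mu>6/7$. In the first range, no efficiently minimizable replacement for the top-$k$ hinge loss can pass one half, whereas one-vs-one voting does.

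Three questions remain open. The first is whether the fraction jumps to one for $\mu<2/3$. The second is whether the threshold persists at constant error. The third is how it changes with bias terms, which break the symmetry of our antipodal examples.

## References

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[2] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. In *SODA*, 2022.

[3] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

[4] M. Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

[5] I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019.

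[6] J. Finocchiaro, R. Frongillo, E. Goodwill, and A. Thilagar. Consistent polyhedral surrogates for top-k classification and variants. In *ICML*, 2022.

[7] J. H. Friedman. Another approach to polychotomous classification. Technical report, Stanford University, 1996.

[8] S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

[9] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 56(4), 2009.

[10] I. M. Hair and A. Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529, 2026.

[11] M. Lapin, M. Hein, and B. Schiele. Top-k multiclass SVM. In *NIPS*, 2015.

[12] M. Lapin, M. Hein, and B. Schiele. Loss functions for top-k error: Analysis and insights. In *CVPR*, 2016.

[13] S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. In *COLT*, 2023.

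[14] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.

[15] N. Usunier, D. Buffoni, and P. Gallinari. Ranking with ordered weighted pairwise classification. In *ICML*, 2009.

[16] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

[17] F. Yang and S. Koyejo. On the consistency of top-k surrogate losses. In *ICML*, 2020.
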